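\documentclass[3p]{elsarticle}
\usepackage{amsmath,amsfonts,amssymb,mathrsfs}
\biboptions{numbers,sort&compress}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\lag}{lag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\imag}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newdefinition{example}{Example}
\newdefinition{remark}{Remark}
\newdefinition{definition}{Definition}
\newproof{proof}{Proof}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eop}{\hfill$\Box$}

\begin{document}

\begin{frontmatter}
\title{Functional observers for linear descriptor systems with incommensurate delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Partial impulse observability was introduced as a hypothesis for functional observer design, and Jaiswal, Berger and Tomar characterized it for delay-free descriptor systems. We solve the existence problem for functional observers of linear descriptor systems with finitely many point delays of arbitrary lengths. The system may be rectangular, neutral or advanced. The observer may be nonlinear. It must be causal, exponentially convergent in the $L^2$ sense, and robust to errors in all equations and measurements. Such an observer exists if, and only if, the system is partially impulse observable and satisfies a uniform Hautus-type inequality for block matrices of one explicit size. Partial impulse observability is in turn decided by the minors of two block Toeplitz matrices. A further algebraic criterion decides when the observer can be a stable delay equation. The uniform inequality cannot be weakened to the corresponding rank condition: one retarded system with an unknown input and two delays has an observer exactly when the ratio of the delays is badly approximable.
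\end{abstract}

\begin{keyword}
Linear descriptor systems, Incommensurate delays, Partial impulse observability, Functional observers, Unknown input observers
\end{keyword}
\end{frontmatter}

\section{Introduction}\label{intro}

\noindent This paper deals with linear descriptor systems with point delays,
\begin{subequations}\label{sys}
\begin{align}
\textstyle\sum_{i=0}^{\nu}E_i\dot x(t-h_i)&=\textstyle\sum_{i=0}^{\nu}A_ix(t-h_i)+u(t)+w(t),\\
y(t)&=\textstyle\sum_{i=0}^{\nu}C_ix(t-h_i)+v(t),\\
z(t)&=\textstyle\sum_{i=0}^{\nu}L_ix(t-h_i),
\end{align}
\end{subequations}
where $E_i,A_i\in\R^{m\times n}$, $C_i\in\R^{p\times n}$, $L_i\in\R^{r\times n}$, and $0=h_0<h_1<\dots<h_\nu=h$ are arbitrary real numbers. The forcing $u$ and the output $y$ are known, $w$ and $v$ are unknown errors, and $z$ is to be estimated. No regularity is assumed. In particular, unknown inputs are covered by including them in $x$.

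Write $s$ for differentiation and $\sigma^\tau$ for the delay by $\tau$. Put $E=\sum_iE_i\sigma^{h_i}$, define $A,C,L$ likewise, and let
\[
\bar E=\begin{bmatrix}E\\0\end{bmatrix},\qquad \bar A=\begin{bmatrix}A\\C\end{bmatrix},\qquad P=s\bar E-\bar A,\qquad q=m+p.
\]
Then \eqref{sys} reads $Px=(u+w,\,v-y)$, $z=Lx$.

For $\nu=0$, Darouach \cite{Dar12} introduced partial impulse observability in order to construct observers for $z$. Jaiswal, Berger and Tomar \cite{JBT22} corrected his algebraic test and obtained a rank condition on block Toeplitz matrices with $n+1$ block columns. With delays, it also matters whether an impulse reaches $y$ before or after it reaches $z$. We use the piecewise-smooth distributions of \cite{Trenn} and write $f[t]$ for the impulsive part of $f$ at time $t$.

\begin{definition}\label{def:pio}
System \eqref{sys} is \emph{partially impulse observable} if, for every $T\ge0$ and every piecewise-smooth distribution $x$ vanishing on $(-\infty,0)$,
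\[
\big(\forall\,t\le T:\ (Px)[t]=0\big)\ \implies\ \big(\forall\,t\le T:\ (Lx)[t]=0\big).
\]
\end{definition}

For $\nu=0$ this is the property studied in \cite{JBT22}, see Remark~\ref{rem:free}.

To define observers, let $\Pi$ be the orthogonal projector onto $(\bigcap_i\ker E_i)^\perp$. A \emph{trajectory} is a solution of \eqref{sys} on $[0,\infty)$ with $x\in L^2_{\rm loc}[-h,\infty)$, $\Pi x\in H^1_{\rm loc}[-h,\infty)$ and $u,w,v\in L^2_{\rm loc}[0,\infty)$. Set
\[
|x|_0=|\Pi x(0)|+\|x\|_{L^2(-h,0)}+\|\Pi\dot x\|_{L^2(-h,0)},\qquad
\|f\|_{\alpha,T}^2=\int_0^Te^{2\alpha t}|f(t)|^2\,{\rm d}t .
\]

\begin{definition}\label{def:obs}
An \emph{observer with rate $\alpha>0$} is a causal, possibly nonlinear, map $(u,y)\mapsto\hat z$ for which there is a constant $c$ such that every trajectory satisfies
\begin{equation}\label{obs}
\forall\,T\ge0:\quad \|\hat z-z\|_{\alpha,T}\le c\,\big(|x|_0+\|w\|_{\alpha,T}+\|v\|_{\alpha,T}\big).
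\end{equation}
\end{definition}

Without delays, the existence of observers is well understood, from the theorem of Hautus \cite{Hau} to its descriptor and functional versions \cite{BR,JBT24,DLE,Dar26}. For delay systems there are existence conditions for prescribed observer structures \cite{Dar01,TNF} and sufficient conditions for singular systems with commensurate delays \cite{ZB,BZ}. Properness and causality in the dual problems of model matching and disturbance decoupling are studied in \cite{MR,CP,PLK}. The algebraic methods rest largely on principal ideal and B\'ezout properties that are lost for incommensurate delays \cite{GL}. To our knowledge, no criterion in terms of the system coefficients was known in that case, even for retarded systems with unknown inputs.

We prove three results, each for arbitrary point delays. Theorem~\ref{thm:pio} gives a finite test for partial impulse observability. Theorem~\ref{thm:main}, the main result, states that an observer in the sense of Definition~\ref{def:obs} exists if, and only if, this test and a uniform inequality of Hautus type are both satisfied. Theorem~\ref{thm:dde} determines when the observer can be a stable delay equation. The last two criteria differ, and the first of them can depend on Diophantine properties of the delays.

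Section~\ref{prelim} prepares the tools. Section~\ref{count} shows that the delay-free conditions no longer suffice. The theorems are proved in Section~\ref{main} and applied in Section~\ref{examples}, and Section~\ref{conc} closes the paper.

As to notation, $\CC_\beta=\{s\in\CC:\re s>\beta\}$, and $H^\infty(\CC_\beta)$ is the algebra of bounded holomorphic functions on $\CC_\beta$. A function is \emph{real} if $f(\bar s)=\overline{f(s)}$, and its \emph{real part} is $(f(s)+\overline{f(\bar s)})/2$. The adjugate of a square matrix $X$ is $\adj X$, and $|\cdot|$ is the Euclidean norm. Zeros are counted with multiplicity.

\section{Preliminaries}\label{prelim}

Let $\Lambda$ be the ring of finite sums $f=\sum_{\tau\ge0}c_\tau\sigma^\tau$ with $c_\tau\in\CC$. Let $\val f$ be the least $\tau$ with $c_\tau\ne0$, and $\val0=\infty$. For polynomials and matrices, $\val$ is the minimum over all coefficients. Since $\val(fg)=\val f+\val g$, the function $\val$ extends to the field of fractions $\FF$ of $\Lambda$. The ring
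\[
V=\{f\in\FF:\val f\ge0\}=\{f/g: f,g\in\Lambda,\ \val g=0\}
\]
consists of the causal fractions. Its units are the elements with $\val f=0$.

The substitution $\sigma^\tau=e^{-\tau s}$ embeds $\Lambda[s]$ into the entire functions. Degrees in $\Lambda[s]$ refer to the powers of $s$, and ranks of matrices over a domain are taken over its field of fractions. For a matrix $F$ over $V$, let $\lag F$ be the least value of $\val$ on the minors of size $\rank F$, with $\lag0=0$.

\begin{lemma}\label{lm:smith}
For matrices $F,Y$ over $V$ with $k$ columns, the following are equivalent:
\begin{enumerate}[(i)]
\item $Y=XF$ for some matrix $X$ over $V$.
\item $\val(Y\xi)\ge\val(F\xi)$ for all $\xi\in\Lambda^k$.
\item $F$ and $\left[\begin{smallmatrix}F\\Y\end{smallmatrix}\right]$ have the same rank and the same lag.
\end{enumerate}
Moreover, $\sigma^{\lag F}$ annihilates the torsion submodule of the quotient of $V^{1\times k}$ by the rows of $F$.
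\end{lemma}

\begin{proof}
In (ii) we may allow $\xi\in V^k$, since denominators are units. All statements are then invariant under invertible row operations on $F$ and simultaneous invertible column operations on $F,Y$. Elimination with pivots of least $\val$ makes $F$ diagonal, with nonzero entries $\sigma^{\tau_1},\dots,\sigma^{\tau_j}$ and $\lag F=\sum\tau_i$. Each of (i)--(iii) now says that column $i$ of $Y$ has $\val\ge\tau_i$ for $i\le j$ and vanishes for $i>j$. The torsion submodule is $\bigoplus_iV/\sigma^{\tau_i}V$. \eop
\end{proof}

\begin{lemma}\label{lm:cramer}
Let $r=1$ and $\rank\left[\begin{smallmatrix}P\\L\end{smallmatrix}\right]=\rank P=\rho\ge1$. Let $P_0$ be a $\rho\times\rho$ submatrix of $P$ with $\Delta=\det P_0\ne0$. Order the rows so that the columns of $P$ through $P_0$ form $\left[\begin{smallmatrix}P_0\\P_1\end{smallmatrix}\right]$, and let $\tilde L$ be the corresponding part of $L$. For a scalar $e\ne0$ put
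\begin{equation}\label{DGH}
D=e\Delta,\qquad G=eP_1\adj P_0,\qquad H=e\tilde L\adj P_0 .
\end{equation}
The entries of $P_1\adj P_0$ are, up to sign, minors of $P$ of size $\rho$. Over any field containing $\Lambda[s]$ and $e$,
\[
fL=\begin{bmatrix}K_0&K_1\end{bmatrix}P\quad\iff\quad fH=K_0D+K_1G .
\]
\end{lemma}

\begin{proof}
The first assertion is Cramer's rule. The vector $fL-[K_0\ K_1]P$ lies in the row space of $P$, so it vanishes once its entries in the chosen columns do. Multiply these entries by the nonsingular matrix $e\adj P_0$. \eop
\end{proof}

Let $S$ be the set of sums of $n$ elements of $\{h_0,\dots,h_\nu\}$, repetitions allowed. Let $\varepsilon$ be the least distance between distinct elements of $S$, with $\varepsilon=1$ if $\nu=0$. The sizes of our two tests are
\begin{equation}\label{sizes}
l_*=n\big(\lceil2n^3h/\varepsilon\rceil+1\big)+1,\qquad N=(n+1)\,\#S .
\end{equation}
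Both equal $n+1$ when $\nu=0$.

\begin{lemma}\label{lm:zeros}
There is $r_0\in(0,1]$ such that every nonzero minor of $P$ has fewer than $N$ zeros in every disc of radius $r_0$.
\end{lemma}

\begin{proof}
The minors lie in the span of the functions $s^je^{-\tau s}$ with $0\le j\le n$ and $\tau\in S$. This is the solution space of a linear differential equation of order $N$ with constant coefficients, so it is translation invariant. If the claim failed, the space would contain elements of norm one with $N$ zeros tending to the origin. A limit of them would be a nonzero solution with a zero of order at least $N$, which is impossible. \eop
\end{proof}

For $\lambda=(\lambda_1,\dots,\lambda_k)$, let $J_\lambda$ be the upper bidiagonal matrix with diagonal $\lambda$ and ones above it. For a holomorphic matrix function $f$, let $f(J_\lambda)$ be the block upper triangular matrix whose $(i,j)$ block is the divided difference $f[\lambda_i,\dots,\lambda_j]$. We need the following standard facts \cite{deB}.
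\begin{enumerate}
\item[D1)] $(fg)(J_\lambda)=f(J_\lambda)g(J_\lambda)$, and for scalar $f$ this is the usual matrix function.
\item[D2)] The first block row of $f(J_\lambda)$ is $[X_1\ \cdots\ X_k]$ if, and only if, $f$ agrees on $\lambda$, with multiplicities, with the Newton polynomial $\sum_jX_j\prod_{i<j}(s-\lambda_i)$.
\item[D3)] $|f[\lambda_i,\dots,\lambda_j]|$ is at most the maximum of $|f^{(j-i)}|$ on the convex hull of $\lambda$, provided $f$ is holomorphic there.
\end{enumerate}

\begin{definition}\label{def:upd}
System \eqref{sys} is \emph{partially detectable} if $\ker P(J_\lambda)\subseteq\ker L(J_\lambda)$ for all $\lambda=(s,\dots,s)\in\CC^N$ with $\re s\ge0$. It is \emph{uniformly partially detectable with margin $\alpha>0$} if there is a constant $c$ such that
\begin{equation}\label{upd}
|L(J_\lambda)\xi|\le c\,|P(J_\lambda)\xi|
\end{equation}
for all $\xi\in\CC^{nN}$ and all $\lambda\in\CC^N$ with $\re\lambda_i\ge-\alpha$ and $|\lambda_i-\lambda_j|\le1$ for all $i,j$.
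\end{definition}

The first property is a rank condition at each point $s$, and it is implied by the second. We end with three known results of function theory.

\begin{lemma}\label{lm:hinf}
\begin{enumerate}[(i)]
\item \cite[Ch.~II]{Gar} Any subfamily $Z$ of the zeros of a nonzero function in $H^\infty(\CC_\beta)$ has a Blaschke product $B$, and $|B|\le1$. If $f\in H^\infty(\CC_\beta)$ vanishes on $Z$, then $f/B\in H^\infty(\CC_\beta)$.
\item (Carleson \cite{Car}) If $f_1,f_2\in H^\infty(\CC_\beta)$ and $\inf(|f_1|+|f_2|)>0$, then $\psi_1f_1+\psi_2f_2=1$ for some $\psi_1,\psi_2\in H^\infty(\CC_\beta)$.
\item (Arens and Singer, see \cite{Bot}) If $\chi_0,\dots,\chi_j\in\Lambda$ and $\inf_{\re s\ge0}\sum|\chi_i|>0$, then $\sum\psi_i\chi_i=1$ for some $\psi_i$ in the uniform closure of $\Lambda$ on $\re s\ge0$.
\end{enumerate}
\end{lemma}

\section{Counterexamples}\label{count}

Two examples explain the form of the main theorem. Both use the state equations
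\begin{equation}\label{chain}
\dot x_1=-x_1+x_3,\qquad \dot x_2=-x_2+x_1,
\end{equation}
in which $x_3$ is an unknown input. The terms $u,w,v$ are not displayed in examples.

Let $a=1/(s+1)$ and $0<\alpha<1$. The change of variables $x_1=a(x_3+e_1)$, $x_2=a^2(x_3+e_1)+ae_2$ turns the first two rows of $Px$ into $e_1,e_2$. Then $y=Yx_3$ and $z=\ell x_3$, up to bounded holomorphic multiples of $e_1,e_2$. Hence \eqref{upd} is equivalent to a uniform bound $|\ell(J_\lambda)\xi|\le c|Y(J_\lambda)\xi|$. Likewise, $KP=L$ is solvable over $H^\infty(\CC_{-\alpha})$ if, and only if, $\tilde KY=\ell$ is.

For a real $b\in\Lambda$ take
\[
y=(x_2,\ b^2x_3),\qquad z=bx_1,\qquad\text{so that}\qquad Y=(a^2,b^2)^\top,\quad \ell=ab .
\]
This pattern is borrowed from Rao's example for the generalized corona problem \cite{Rao}.

First let $b=1-\sigma^1$. If $b^2x_3$ is impulse free up to time $T$, then so is $x_3$, so the system is partially impulse observable. It is partially detectable because $P(s)$ has full column rank for every $s$. Even the pointwise estimate $|\ell(s)|\le|Y(s)|$ holds. Now let all $\lambda_i$ equal $2\pi\ii k$ and let $\xi$ be the second unit vector. Then $b^2(J_\lambda)\xi=0$ and $|a^2(J_\lambda)\xi|=O(k^{-2})$, whereas $|\ell(J_\lambda)\xi|=|2\pi\ii k+1|^{-1}$. Thus \eqref{upd} fails, and by Theorem~\ref{thm:main} there is no observer.

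Next let $b=\sigma^1$. The matrices $a(J_\lambda)/a(\lambda_1)$ and $b(J_\lambda)/b(\lambda_1)$, and their inverses, are uniformly bounded for $\lambda$ as in Definition~\ref{def:upd}. Write $\ell=(a/b)b^2$ if $|a(\lambda_1)|\le|b(\lambda_1)|$, and $\ell=(b/a)a^2$ otherwise. This proves \eqref{upd}, and does so for every value of $N$. However, let $x_2$ be the Heaviside function and determine $x_1,x_3$ from \eqref{chain}. Then $z$ has an impulse at $t=1$, while the first impulse of $y$ occurs at $t=2$. So \eqref{upd} does not imply partial impulse observability, however large $N$ is taken.

\section{Main results}\label{main}

We begin with the impulses. For $l\ge2$ define the matrices with $l$ block columns
\[
\mathcal F_l=\begin{bmatrix}\bar E&-\bar A&&\\&\ddots&\ddots&\\&&\bar E&-\bar A\\&&&\bar E\end{bmatrix},\qquad
\mathcal Y_l=\begin{bmatrix}0&L&0&\cdots&0\end{bmatrix},\qquad
\mathcal F_{l,L}=\begin{bmatrix}\mathcal F_l\\\mathcal Y_l\end{bmatrix},
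\]
and consider the condition
\begin{equation}\label{test}
\rank\mathcal F_l=\rank\mathcal F_{l,L}\quad\text{and}\quad\lag\mathcal F_l=\lag\mathcal F_{l,L}.
\end{equation}
A \emph{proper relation of order $k$} is an identity $gL=QP$ in which $g\in\Lambda[s]$ and $Q\in\Lambda[s]^{r\times q}$ have degree at most $k$. Its \emph{head} is the coefficient $g_k\in\Lambda$ of $s^k$ in $g$.

\begin{theorem}\label{thm:pio}
For system \eqref{sys}, the following are equivalent:
\begin{enumerate}[(a)]
\item The system is partially impulse observable.
\item Condition \eqref{test} holds for all $l\ge2$.
\item Condition \eqref{test} holds for $l=l_*$.
\item There is a proper relation whose head satisfies $\val g_k=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) $\Rightarrow$ (b): By linearity, Definition~\ref{def:pio} applies to complex $x$. Let $\xi=(\xi_1,\dots,\xi_l)\in\Lambda^{nl}$ and $\xi_{l+1}=0$. Put $x=\sum_{j=1}^ls^{j-1}\xi_j\mathbf 1$, where $\mathbf 1$ is the Heaviside function. Then
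\[
Px=-\bar A\xi_1\mathbf 1+\sum_{j=1}^l(\bar E\xi_j-\bar A\xi_{j+1})\delta^{(j-1)} .
\]
So $Px$ has no impulse before time $\val(\mathcal F_l\xi)$. If $L\xi_2\ne0$, then $Lx$ has an impulse at time $\val(L\xi_2)$. Hence $\val(\mathcal Y_l\xi)\ge\val(\mathcal F_l\xi)$, and Lemma~\ref{lm:smith} gives \eqref{test}.

(b) $\Rightarrow$ (c) is trivial.

(c) $\Rightarrow$ (d): Let $l=l_*$. By Lemma~\ref{lm:smith}, $[X_0\ \cdots\ X_{l-1}]\mathcal F_l=\mathcal Y_l$ has a solution over $V$. We may assume $r=1$, because relations for the rows of $L$ can be combined by multiplying their polynomials $g$. Put $K=\sum_jX_js^{-j}$. Then $KP-L=-s^{1-l}X_{l-1}\bar A$. For $\gamma\in\R$ let $a=1/(s+\gamma)$, so that $1/s=a/(1-\gamma a)\in aV[[a]]$. In the ring $V[[a]]$ we obtain
\begin{equation}\label{cong}
K\cdot aP\equiv aL\pmod{a^l},\qquad aP=\bar E-a(\bar A+\gamma\bar E).
\end{equation}
Let $\rho=\rank P$. By \eqref{cong}, each minor of size $\rho+1$ of $\left[\begin{smallmatrix}aP\\aL\end{smallmatrix}\right]$ is divisible by $a^l$. It has degree at most $n<l$ in $a$, so it vanishes. If $\rho=0$, then $L=0$ and (d) is trivial. Otherwise Lemma~\ref{lm:cramer} applies.

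\emph{Step 1: reduction to a finite module.} Choose $P_0$ such that $\mu=\val\Delta$ is minimal. The coefficient of $\sigma^\mu$ in $\Delta$ is a nonzero element of $\CC[s]$. Choose $\gamma$ such that $-\gamma$ is not one of its roots. Take $e=\sigma^{-\mu}a^\rho$ in \eqref{DGH}. Then $D,G,H$ are polynomials in $a$ of degree at most $\rho$. The coefficients of $D$ and $G$ lie in $\Lambda$ by the minimality of $\mu$. The coefficient of $a^\rho$ in $D$ is a unit of $V$ by the choice of $\gamma$.

Restrict \eqref{cong} to the chosen columns and multiply by $\sigma^{-\mu}\adj(aP_0)$. This shows that $H$ and $K_0D+K_1G$ have the same coefficients up to order $a^{l-1}$, where $K=[K_0\ K_1]$. In particular, $H$ also has coefficients in $\Lambda$. All delays in $D,G,H$ lie in $[0,nh]$. Let $\eta$ be the class of $H$ in the $V[a]$-module
\[
M=V[a]^{1\times\rho}\big/\big(V[a]^{1\times\rho}D+V[a]^{1\times(q-\rho)}G\big).
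\]
Truncating $K$, we see that $\eta\in a^lM$. Put $M'=M/V[a]\eta$.

\emph{Step 2: $\sigma^{2n^3h}$ annihilates the $V$-torsion of $M'$.} By division by $D$, the module $M'$ is a quotient of the free $V$-module of rows of degree less than $2\rho$, which has rank $2\rho^2$. Suppose such a row equals $p_0D+p_1G+p_2H$. Dividing $p_1,p_2$ by $D$, we can make their degrees less than $\rho$, and then $\deg p_0<\rho$ as well. So the relations of $M'$ are spanned over $V$ by the rows of $a^iDI$, $a^iG$ and $a^iH$ with $0\le i<\rho$. Their coefficient matrix has at most $2n^2$ columns and delays in $[0,nh]$. Its lag is thus at most $2n^3h$, and Lemma~\ref{lm:smith} gives the claim.

\emph{Step 3: if $\omega\in M'$ is annihilated by a power of $a$, then $a^{l-1}\omega=0$.} In $M'\otimes_V\FF$, the element $\omega$ is annihilated by a power of $a$ and by $D$. Their greatest common divisor in $\FF[a]$ divides $a^n$. Hence $\omega'=a^n\omega$ is a $V$-torsion element.

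The delays in $\Delta$ belong to $S$. Therefore $D=D_0+\sigma^\varepsilon D_1$ with $D_1\in\Lambda[a]$ and a nonzero $D_0\in\CC[a]$ of degree at most $n$. Let $j=\lceil2n^3h/\varepsilon\rceil$. Since $D$ annihilates $M'$, Step 2 gives
\[
D_0^j\,\omega'=(-D_1)^j\sigma^{j\varepsilon}\omega'=0 .
\]
The greatest common divisor in $\CC[a]$ of $D_0^j$ and a power of $a$ divides $a^{nj}$. Thus $a^{n(j+1)}\omega=0$, and $n(j+1)=l-1$.

\emph{Step 4: the relation.} We finish as in the proof of Krull's intersection theorem. Write $\eta=a^l\omega$ with $\omega\in M$. The image of $\omega$ in $M'$ is annihilated by $a^l$, and hence by $a^{l-1}$. So $a^{l-1}\omega=b\eta$ for some $b\in V[a]$, and $(1-ab)\eta=0$. By Lemma~\ref{lm:cramer}, $(1-ab)L=\tilde QP$ with $\tilde Q$ over $V[a]$. Multiply by a common denominator in $\Lambda$ with $\val=0$ and by a large power of $s+\gamma$. The result is a proper relation whose head is this denominator.

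(d) $\Rightarrow$ (a): Let $Px$ be impulse free up to time $T$, and let $z=Lx$. Suppose that $z$ has its first impulse at $t_0\le T$, and let $\delta^{(j)}_{t_0}$ be the highest derivative occurring in it. Compare the two sides of $gz=Q(Px)$ at $t_0$. The undelayed part of $g$ has degree exactly $k$ and produces a nonzero multiple of $\delta_{t_0}^{(j+k)}$. The delayed terms of $g$, and all terms of $Q$, differentiate a locally impulse-free distribution at most $k$ times. They produce only derivatives of $\delta_{t_0}$ of order less than $k$. This is a contradiction. \eop
\end{proof}

\begin{remark}\label{rem:free}
For $\nu=0$ all lags vanish and $l_*=n+1$. By the Toeplitz structure, the row space of $\mathcal F_l$ contains the rows of $\mathcal Y_l$ if, and only if, it contains all their block shifts to the right. After changing the signs of alternate blocks, (c) is therefore the rank test of \cite{JBT22}.
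\end{remark}

We now come to the existence theorem.

\begin{theorem}\label{thm:main}
For system \eqref{sys}, the following are equivalent:
\begin{enumerate}[(a)]
\item There is an observer with some rate $\alpha>0$.
\item For some $\alpha>0$ there is a real $K\in H^\infty(\CC_{-\alpha})^{r\times q}$ with $KP=L$.
\item The system is partially impulse observable, and uniformly partially detectable with some margin $\alpha>0$.
\end{enumerate}
In this case the linear time-invariant filter $\hat z=K(u,-y)$ is an observer, and the supremum of the admissible values of $\alpha$ is the same in all three statements.
\end{theorem}

\begin{proof}
(b) $\Rightarrow$ (a), with the same $\alpha$: The matrix $K$ acts by convolution with a distribution supported in $[0,\infty)$, and $\|Kf\|_{\alpha,T}\le\|K\|_\infty\|f\|_{\alpha,T}$. Given a trajectory, let $\tilde x$ equal $x$ on $[0,\infty)$ and zero elsewhere. Then
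\[
P\tilde x=(u+w,\,v-y)+\bar E\,\Pi x(0)\,\delta-\eta_1,\qquad L\tilde x=z-\eta_2 .
\]
Here $\eta_1,\eta_2$ collect the terms of \eqref{sys} with $t-h_i<0$. They are supported in $[0,h]$, and their $L^2$ norms are bounded by a multiple of $|x|_0$. From $KP\tilde x=L\tilde x$ we get
\[
z-K(u,-y)=K(w,v)-K\eta_1+\eta_2+K\bar E\,\Pi x(0)\,\delta .
\]
Since $sK\bar E=L+K\bar A$, the function $(s+\alpha+1)K\bar E$ is bounded on $\CC_{-\alpha}$. So $K\bar E$ belongs to the Hardy space $H^2(\CC_{-\alpha})$, and the last term has $\|\cdot\|_{\alpha,T}$-norm at most a fixed multiple of $|\Pi x(0)|$. This proves \eqref{obs}.

\medskip
(a) $\Rightarrow$ (c), with any margin $\alpha'\in(0,\alpha)$: The zero trajectory shows that $(u,y)=0$ is mapped to $\hat z=0$. Every smooth $x$ vanishing on $(-\infty,0]$ gives a trajectory with $(u,y)=0$ and $(w,v)=Px$. Hence there is a constant $c_0$ such that
\begin{equation}\label{gain}
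\int_{-\infty}^Te^{-2\beta t}|Lx|^2\,{\rm d}t\le c_0\int_{-\infty}^Te^{-2\beta t}|Px|^2\,{\rm d}t
\end{equation}
for $\beta=-\alpha$ and all $T$. By linearity and translation, this holds for all smooth complex $x$ with support bounded on the left. It extends to every $\beta>-\alpha$ with the same $c_0$. Indeed, on $(-\infty,T]$ the extra weight $e^{-2(\alpha+\beta)t}$ is a positive superposition of indicator functions of half-lines $(-\infty,T']$ with $T'\le T$.

Let $x$ be as in Definition~\ref{def:pio}, with $Px$ impulse free up to time $T$. Then $Px$ is a bounded function on $(-\infty,T')$ for some $T'>T$. Apply \eqref{gain} to $\varphi_k*x$, where $\varphi_k\ge0$ are mollifiers supported in $[0,1/k]$. The functions $\varphi_k*Lx$ are bounded in $L^2(-\infty,T')$. So $Lx$ is square integrable there and has no impulse up to time $T$.

Next let $\lambda$ be as in Definition~\ref{def:upd} with margin $\alpha'$, and put $\beta=\min_i\re\lambda_i-(\alpha-\alpha')\ge-\alpha$. Let $\phi(t)$ be the first row of $e^{tJ_\lambda}$ and $x=(\phi\otimes I)\xi$. Then
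\[
Px=(\phi\otimes I)P(J_\lambda)\xi,\qquad Lx=(\phi\otimes I)L(J_\lambda)\xi .
\]
The functions $e^{-\beta t}x$ and $e^{-\beta t}\dot x$ decay exponentially as $t\to-\infty$, so \eqref{gain} holds for $x$ by a cutoff. The matrix $\int_{-\infty}^0e^{-2\beta t}\phi^*\phi\,{\rm d}t$ is positive definite, because the entries of $\phi$ are linearly independent. It depends only on the numbers $\lambda_i-\beta-\ii\imag\lambda_1$, and does so continuously. These numbers range over a compact subset of $\CC_0$. So the eigenvalues of the matrix are bounded above and below uniformly in $\lambda$, and \eqref{gain} with $T=0$ yields \eqref{upd}.

\medskip
(c) $\Rightarrow$ (b): Let $\alpha_1$ be the margin and $0<\alpha<\alpha_1$. We treat each row of $L$ separately, so let $r=1$ and $L\ne0$. Put $\beta=\alpha_1+1$ and $a=1/(s+\beta+1)$, so that $\Lambda[a]\subset H^\infty(\CC_{-\beta})$. We construct two identities
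\begin{equation}\label{two}
f_1L=K^{(1)}P,\qquad f_2L=K^{(2)}P
\end{equation}
over $H^\infty(\CC_{-\beta})$ such that, for some $R>0$, $|f_1|$ is bounded away from zero on $\re s\ge R$ and $|f_2|$ is bounded away from zero on $-\alpha\le\re s\le R$. Lemma~\ref{lm:hinf}(ii) on $\CC_{-\alpha}$ then gives $(\psi_1K^{(1)}+\psi_2K^{(2)})P=L$, and the real part of this solution satisfies (b).

\emph{Step 1: the first identity.} Take a relation as in Theorem~\ref{thm:pio}(d) and put $f_1=a^kg$, $K^{(1)}=a^kQ$. As $\re s\to\infty$, the function $f_1$ tends uniformly to the undelayed coefficient of $g_k$, which is nonzero. This fixes $R$.

\emph{Step 2: the function $f_2$.} The relation also shows that Lemma~\ref{lm:cramer} applies. This time choose $P_0$ such that the degree $\kappa$ of $\Delta$ is maximal, and take $e=a^\kappa$. Then $D$ and $G$ have entries in $\Lambda[a]$. So does $H$, because $\deg g=k$ and
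\[
g\,\tilde L\adj P_0=Q_0\Delta+Q_1P_1\adj P_0
\]
has degree at most $k+\kappa$.

Let $Z$ be the family of zeros of $\Delta$ in the strip $-\alpha_1\le\re s\le R+1$, and let $B$ be its Blaschke product in $\CC_{-\beta}$. Put $f_2=D/B\in H^\infty(\CC_{-\beta})$. Then $|f_2|\ge|D|$, and $f_2$ has no zeros in this strip.

Suppose that $f_2(t_j+\ii\omega_j)\to0$ with $t_j\in[-\alpha,R]$ and $\omega_j\in\R$. Then $|\omega_j|\to\infty$. By the theorems of Montel and Hurwitz, a subsequence of $f_2(\cdot+\ii\omega_j)$ tends to zero locally uniformly. The same then holds for $D(\cdot+\ii\omega_j)$. But $D=\Delta_\kappa+O(|a|)$, where $\Delta_\kappa\in\Lambda\setminus\{0\}$ is the leading coefficient of $\Delta$. A further subsequence of $D(\cdot+\ii\omega_j)$ therefore tends to an element of $\Lambda$ whose coefficients have the same moduli as those of $\Delta_\kappa$. This contradiction proves the lower bound for $|f_2|$.

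\emph{Step 3: local solutions.} Join two points of $Z$ if their distance is less than $r_0/N$, and call the connected components \emph{clusters}. A cluster with $N$ or more points would contain $N$ points in a disc of radius $r_0$. So by Lemma~\ref{lm:zeros} every cluster has fewer than $N$ points, and hence diameter less than one. Distinct clusters have distance at least $r_0/N$. The same lemma shows that
\begin{equation}\label{dens}
\sup_{\omega\in\R}\ \sum_{\zeta\in Z}\frac1{1+|\omega-\imag\zeta|^2}<\infty .
\end{equation}

Let $\lambda$ be a cluster, and extend it to $\lambda'\in\CC^N$ by repeating one of its points. By \eqref{upd}, the map sending $P(J_{\lambda'})\xi$ to the first entry of $L(J_{\lambda'})\xi$ is a well-defined linear functional of norm at most $c$. So the first row of $L(J_{\lambda'})$ equals $XP(J_{\lambda'})$ for some row $X$ with $|X|\le c$. Let $K_\lambda$ be the Newton polynomial with coefficients $X$. By D1 and D2, $K_\lambda P-L$ vanishes on $\lambda$. Let $W_\lambda$ be the part of $K_\lambda$ that multiplies $P_1$. Since $D$ vanishes on $\lambda$, multiplying the chosen columns by $a^\kappa\adj P_0$ shows that
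\begin{equation}\label{local}
H-W_\lambda G\quad\text{vanishes on }\lambda .
\end{equation}
By D3, the matrices $W_\lambda(J_\lambda)$ are bounded uniformly in $\lambda$.

\emph{Step 4: patching.} Let $B_\lambda$ be the Blaschke product of the cluster $\lambda$, let $\omega_\lambda=\imag\lambda_1$, and put
\[
\Phi_\lambda(s)=\frac{B(s)}{B_\lambda(s)}\,(s-\ii\omega_\lambda+\beta+1)^{-N-1}.
\]
Then $|\Phi_\lambda|\le1$ on $\CC_{-\beta}$. Up to unimodular constants, the factors of $B$ are $b_\zeta(s)=(s-\zeta)/(s+\bar\zeta+2\beta)$, and
\[
1-|b_\zeta(s)|^2=\frac{4(\re s+\beta)(\re\zeta+\beta)}{|s+\bar\zeta+2\beta|^2}.
\]
Let $s$ be a point of $\lambda$. The numbers $|b_\zeta(s)|$ with $\zeta\in Z$ outside $\lambda$ have a uniform positive lower bound, since $|s-\zeta|\ge r_0/N$ and the strip has finite width. The sum of the numbers $1-|b_\zeta(s)|^2$ is uniformly bounded by \eqref{dens}. Hence $|\Phi_\lambda|$ has a positive lower bound on $\lambda$ that is independent of $\lambda$.

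By D3 and Cauchy's estimates, the triangular matrices $\Phi_\lambda(J_\lambda)$ are uniformly bounded. Their diagonals are bounded away from zero, so their inverses are uniformly bounded too. By D1, the Newton polynomial $U_\lambda$ that interpolates $W_\lambda/\Phi_\lambda$ on $\lambda$ has uniformly bounded coefficients. Its degree is less than $N$, so
\[
|\Phi_\lambda(s)U_\lambda(s)|\le\frac{c_1}{1+|\imag s-\omega_\lambda|^2}\qquad(s\in\CC_{-\beta})
\]
with $c_1$ independent of $\lambda$. By \eqref{dens}, the series $W=\sum_\lambda\Phi_\lambda U_\lambda$ converges locally uniformly to a bounded holomorphic function. It agrees with $W_\lambda$ on $\lambda$, because all other terms vanish there.

By \eqref{local}, $H-WG$ vanishes on $Z$. Lemma~\ref{lm:hinf}(i) shows that
\begin{equation}\label{K2}
K^{(2)}=\begin{bmatrix}(H-WG)/B&\ f_2W\end{bmatrix}
\end{equation}
is bounded and holomorphic. Finally, $(H-WG)D/B+f_2WG=f_2H$, so Lemma~\ref{lm:cramer} gives the second identity in \eqref{two}.

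The dependence on $\alpha$ in the three implications proves the statement on the suprema. \eop
\end{proof}

\begin{remark}
The equivalence of (a) and (b) can also be derived from Leech's factorization theorem \cite{Lee}, whose criterion involves Pick matrices of all sizes. The substance of Theorem~\ref{thm:main} is that the single size $N$ suffices once partial impulse observability holds. By Section~\ref{count}, no fixed size suffices without it. The use of clusters and divided differences in Step 4 is a known technique of interpolation in $H^\infty$, cf.\ \cite{Vas}.
\end{remark}

The filter $K$ need not have a finite description, so we ask next when it can be chosen to have one. Let $\mathscr R$ be the ring of quotients $g/\Omega$, with $g\in\Lambda[s]$, $0\ne\Omega\in\CC[s]$ and $\deg g\le\deg\Omega$, that have no poles in $\re s\ge0$. Such filters are composed of point delays, distributed delays over finite windows and stable ordinary differential equations. A \emph{delay-equation observer} is an equation
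\begin{equation}\label{dde}
f\hat z=F(u,-y),\qquad FP=fL,\qquad\inf_{\re s\ge0}|f(s)|>0,
\end{equation}
with real $f\in\mathscr R$ and $F\in\mathscr R^{r\times q}$. Elements of $\mathscr R$ are bounded and uniformly continuous on some half-plane $\CC_{-\alpha}$ with $\alpha>0$. Hence $K=F/f$ satisfies Theorem~\ref{thm:main}(b).

Let $\theta_1,\dots,\theta_d$ be a $\Z$-basis of the additive group $\Gamma$ generated by the delays. Put $\zeta_i=\sigma^{\theta_i}$ and $\mathscr L=\CC[\zeta_1^{\pm1},\dots,\zeta_d^{\pm1}]$. With an indeterminate $a$, define
\[
\mathscr J=\big\{\,\varphi(0):\ \varphi\in\mathscr L[a],\ \ \varphi\,aL\in\mathscr L[a]^{r\times q}(\bar E-a\bar A)\,\big\}.
\]
This ideal of $\mathscr L$ comes from one module quotient, so generators can be computed by Gr\"obner bases. Putting $a=1/s$ shows that $\mathscr J$ is the set of heads of proper relations with coefficients in $\mathscr L$ in place of $\Lambda$.

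\begin{theorem}\label{thm:dde}
System \eqref{sys} has a delay-equation observer if, and only if, it is partially impulse observable, it is partially detectable, and $\mathscr J$ has no common zero in
\[
\mathbb T_+=\big\{\zeta\in\CC^d:\ \text{there is }t\ge0\text{ with }|\zeta_i|=e^{-\theta_it}\text{ for }i=1,\dots,d\big\}.
\]
\end{theorem}

\begin{proof}
$(\Rightarrow)$: The first two properties follow from Theorem~\ref{thm:main}. Multiplying $FP=fL$ by a monic common denominator of degree $k$ gives a proper relation $gL=QP$. Its head satisfies $f-g_k\to0$ at infinity on each vertical line.

Split $g$ and $Q$ according to the cosets of $\Gamma$ that contain their delays. Each part is again a proper relation, so $g_k$ is a finite sum of terms $\sigma^\tau\chi$ with $\chi\in\mathscr J$. Suppose that $\zeta\in\mathbb T_+$ is a common zero of $\mathscr J$, with parameter $t$. Kronecker's theorem gives $\omega_j\to\infty$ such that $e^{-\theta_i(t+\ii\omega_j)}\to\zeta_i$ for all $i$. Then $g_k$ and $f$ tend to zero along $t+\ii\omega_j$, contrary to \eqref{dde}.

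$(\Leftarrow)$: The heads of proper relations form an ideal of $\Lambda$, since orders can be matched by multiplying by powers of $s$. By Theorem~\ref{thm:pio}, this ideal contains some $\chi_0$ with $\val\chi_0=0$. It also contains elements $\chi_1,\dots,\chi_j$ obtained by multiplying generators of $\mathscr J$ by $\sigma^\tau$ with $\tau$ large.

The sum $\sum|\chi_i|$ is bounded away from zero on $\re s\ge0$. For large $\re s$ this is due to $\chi_0$. On the remaining strip it follows from the hypothesis, because the corresponding part of $\mathbb T_+$ is compact. Apply Lemma~\ref{lm:hinf}(iii) and approximate the $\psi_i$ by elements of $\Lambda$. This yields a proper relation $gL=QP$ with $|g_k-1|\le1/2$ on $\re s\ge0$. Taking real parts preserves these properties, so let $g$ be real.

Put $a=1/(s+1)$ and $f_1=a^kg=g_k+O(|a|)$. This function has finitely many zeros in $\re s\ge0$. Let $\Omega_1$ be the monic real polynomial with these zeros, and put $B_1=a^{\deg\Omega_1}\Omega_1$. Then $f=f_1/B_1\in\mathscr R$ is real and bounded away from zero on $\re s\ge0$.

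Fix a nonzero row of $L$, again called $L$, and take $D,G,H$ as in Step 2 of the preceding proof, with the present $a$. Let $\Omega_2$ be the monic polynomial whose zeros are the zeros of $D$ located at zeros of $\Omega_1$, with their multiplicities in $D$. Put $B_2=a^{\deg\Omega_2}\Omega_2$. These multiplicities are less than $N$. So partial detectability provides local solutions \eqref{local} at the zeros of $\Omega_2$, exactly as in Step 3. By Hermite interpolation there is a row $W$ over $\CC[a]$ such that $H-WG$ vanishes on all of them.

Now $f_2=D/B_2$, and the row $K^{(2)}$ given by \eqref{K2} with $B_2$ in place of $B$, have entries in $\mathscr R$. They satisfy $K^{(2)}P=f_2L$, and $f_2$ is nonzero at the zeros of $\Omega_1$. A second Hermite interpolation gives $\psi_2\in\CC[a]$ such that $\psi_1=(1-\psi_2f_2)/B_1\in\mathscr R$. With $Q$ denoting the corresponding row of the relation,
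\[
\big(\psi_1a^kQ+f\psi_2K^{(2)}\big)P=\big((1-\psi_2f_2)f+f\psi_2f_2\big)L=fL .
\]
The real part of the left factor is the required row of $F$. \eop
\end{proof}

\section{Illustrative examples}\label{examples}

\begin{example}
Let $0<\theta\le1/2$ and consider the scalar system $\dot x(t-\theta)=x(t)$ with $y=0$ and $z(t)=x(t-1)$. The equation $X\mathcal F_l=\mathcal Y_l$ forces the first entry of $X_j$ to be $\sigma^{1-j\theta}$ for $1\le j<l$. So \eqref{test} holds if, and only if, $l\le1+1/\theta$. Here $n=1$ and $h/\varepsilon=1/\theta$. Thus the linear growth of $l_*$ in $h/\varepsilon$ cannot be avoided.
\end{example}

\begin{example}
Take \eqref{chain} with $y=\big((1-2\sigma^1)x_3,\ (1-3\sigma^\theta)x_3\big)$ and $z=x_3$, where $\theta>0$ is irrational and $\theta\ne\log_23$. Each sensor has infinitely many unstable zeros. Both $1-2\zeta_1$ and $1-3\zeta_2$ are heads of proper relations of order zero, so Theorem~\ref{thm:pio}(d) holds. Their only common zero $(1/2,1/3)$ lies outside $\mathbb T_+$. In particular, the sensors have no common zero in $\re s\ge0$, which gives partial detectability. By Theorem~\ref{thm:dde} there is a delay-equation observer.
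\end{example}

\begin{example}\label{ex:dio}
Take \eqref{chain} with a real $b\in\Lambda$ and
\[
y=\big((1-\sigma^1)x_3,\ bx_3\big),\qquad z=x_1-x_2 .
\]
We claim that an observer exists if, and only if,
\begin{equation}\label{dio}
\inf_{k\ge1}\ k\,|b(2\pi\ii k)|>0 .
\end{equation}
By Theorem~\ref{thm:main} and the reduction in Section~\ref{count}, the question is whether
\[
K_1(s)(1-e^{-s})+K_2(s)b(s)=\ell(s),\qquad\ell(s)=\frac{s}{(s+1)^2},
\]
is solvable in $H^\infty(\CC_{-\alpha})$ for some $\alpha\in(0,1)$. Evaluation at $s=2\pi\ii k$ shows that \eqref{dio} is necessary. Conversely, \eqref{dio} makes the numbers $c_k=\ell(2\pi\ii k)/b(2\pi\ii k)$, $k\ne0$, bounded. Then
\[
K_2(s)=\sum_{k\ne0}c_k\Big(\frac{1-e^{-s}}{s-2\pi\ii k}\Big)^2
\]
is bounded on $\CC_{-1/2}$, and $\ell-K_2b$ vanishes on $2\pi\ii\Z$. The quotient $K_1=(\ell-K_2b)/(1-e^{-s})$ is bounded by the maximum principle. This proves the claim.

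Now let $b=1-\sigma^\theta$ with $\theta>0$ irrational, and let $\langle t\rangle$ be the distance from $t$ to $\Z$. Condition \eqref{dio} becomes $\inf_kk\langle k\theta\rangle>0$. So \emph{an observer exists exactly when $\theta$ is badly approximable}. There is one for $\theta=\sqrt2$, and none for almost every $\theta$.

For every irrational $\theta$, however, the first sensor makes the system partially impulse observable. The system is also partially detectable, since $s=0$ is the only common zero of the sensors and $\ell/(1-e^{-s})$ is holomorphic there. The ideal $\mathscr J$ does not depend on $\theta$, and its only possible zero is $(1,1)\in\mathbb T_+$. So Theorem~\ref{thm:dde} gives the same answer for all irrational $\theta$, and this answer must be negative. For $\theta=\sqrt2$ the system therefore has an observer but no delay-equation observer.

Finally, for $b=(1-\sigma^\theta)(1-\sigma^{\theta'})$, condition \eqref{dio} reads $\inf_kk\langle k\theta\rangle\langle k\theta'\rangle>0$. Littlewood's conjecture is thus equivalent to the statement that this system has no observer for any $\theta,\theta'>0$. Related Diophantine effects are known for convolution equations \cite{PM} and for networks of strings \cite{DZ}.
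\end{example}

\section{Conclusion}\label{conc}

A linear descriptor system with finitely many point delays has a causal, robust and exponentially convergent functional observer in the $L^2$ sense exactly when it is partially impulse observable and uniformly partially detectable. The first property is decided by finitely many determinants. The second is an inequality of fixed size over an unbounded set of frequencies, and it determines the supremum of the achievable rates. Example~\ref{ex:dio} shows that any exact criterion must reflect the arithmetic of the delays. If the observer is required to be a stable delay equation, the inequality is replaced by a rank condition and a condition on the zeros of one polynomial ideal.

\end{document}
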